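# A short derivation of the worst-case density for the Wasserstein-robust TSP

Claude

*Autonomous unpublished manuscript*

Among the densities on a compact planar region that lie within Wasserstein distance $t>0$ of data points $x_1,\dots,x_n$, which one has the longest asymptotic travelling salesman tour? Carlsson and Behroozi showed that it is the inverse square of an additively weighted distance to the data. We prove their theorem by taking one supergradient of a concave function of $n+1$ real variables and completing a square. The proof uses no Kantorovich duality, no differentiation, and no geometry of weighted Voronoi cells. It identifies the maximizer whenever there is one. It also proves existence, provided that each $\|x-x_i\|^{-2}$ has infinite integral over the region, as happens with probability one for data sampled from a density. If this condition fails, there is no maximizer for small $t$.

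## 1 Introduction

The shortest tour through $N$ independent samples from a density $f$ on a compact planar region $\mathcal R$ has length asymptotically proportional to $\sqrt N\iint_{\mathcal R}\sqrt f\,dA$ [1]. A planner who has observed only a few demand points can therefore hedge by maximizing $\iint_{\mathcal R}\sqrt f\,dA$ over all densities close to those observations. Carlsson and Behroozi [4], in work later published with Mihic [5], measure closeness by the *Wasserstein distance*. Their main result, Theorem 7 of [4], is that the maximizer has the form

$$f^*(x)=\frac{1}{4\left(\nu_0^*\min_i\{\|x-x_i\|-\lambda_i^*\}+\nu_1^*\right)^2},$$

where $\nu_0^*,\nu_1^*\ge0$ and the $\lambda_i^*$ sum to zero.

This paper gives a short proof. The idea is to optimize over the pieces $f_1,\dots,f_n$ of $f$ that are transported to the individual data points. In these variables there are just $n+1$ linear constraints: one on transport cost, with a price $a$, and one on the mass of each piece, with a price $b_i$. The cheapest way to place a unit of mass at $x$ then costs $h(x)=\min_i\{a\|x-x_i\|+b_i\}$, and $\sqrt f-hf$ is largest at $f=1/(4h^2)$.

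Section 2 collects the elementary facts that we need. Section 3 proves that any maximizer has the stated form, and determines exactly when a maximizer exists for every $t>0$.

### 1.1 Related work

Two lines of research bear on our argument.

#### 1.1.1 Optimizing a density near a discrete distribution

Gao and Kleywegt [7] prove duality theorems for Wasserstein balls by building primal solutions from the first-order conditions of the dual, and apply this method to the problem of [4] in their Section 5.3. The closest recent work is by Liu and Liu [8], whose Proposition 1 derives the inverse-square formula on Lipschitz domains when the distance constraint is replaced by a penalty. They use the divergence of an inverse-square integral to keep the denominator positive, and we use the same fact to prove existence.

For other objectives, Vargas and Velasco [10] adapt the proof of [5] to relative entropy. Earlier, Buttazzo and Santambrogio [3] expressed the optimal density through a Kantorovich potential in penalized problems with a superlinear convex integrand.

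#### 1.1.2 Integral functionals with finitely many constraints

Our tools are classical. Obtaining multipliers as a supergradient of the optimal value is standard convex analysis [9]. Controlling the distance to a candidate optimizer by the optimality gap, before the candidate is known to be feasible, is familiar from entropy minimization. Inequality (6) below is a Pythagorean inequality of the kind studied by Csiszár and Matúš [6]. The role of integrability conditions in the attainment of such optima appears in Borwein and Lewis [2]. Our contribution is to arrange the problem of [4] so that these ideas can be carried out directly in a few lines.

### 1.2 Notational conventions

We write $d_i(x)=\|x-x_i\|$ and abbreviate $\iint_{\mathcal R}g(x)\,dA$ to $\iint g$. A *density* is a non-negative measurable function with $\iint f=1$, and densities that agree almost everywhere (a.e.) are identified. The all-ones vector is $\mathbf e$, and $\hat f$ is the distribution with mass $1/n$ at each $x_i$. Numbered results of [4] refer to the version of September 2015.

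## 2 Preliminaries

Throughout, $x_1,\dots,x_n$ are distinct points of a compact set $\mathcal R\subset\mathbb R^2$, and every disk centered at a data point meets $\mathcal R$ in positive area. This is automatic when $\mathcal R$ is a region in the usual sense, that is, the closure of its interior.

**Definition 1** (Wasserstein distance)**.** For a density $f$,

$$\mathcal D(f,\hat f)=\inf\left\{\sum_{i=1}^n\iint d_if_i\ :\ f_i\ge0,\quad \sum_{i=1}^n f_i=f,\quad \iint f_i=\frac1n\right\}.\tag{1}$$

This is the usual infimum over couplings $\pi$ of $f$ and $\hat f$, with $f_i$ the Radon–Nikodym derivative of $A\mapsto\pi(A\times\{x_i\})$.

Any two densities $f,g$ satisfy the standard bound

$$\mathcal D(g,\hat f)\le\mathcal D(f,\hat f)+\operatorname{diam}(\mathcal R)\iint|f-g|.\tag{2}$$

Indeed, given pieces $f_i$ of $f$, send the part $f_i\min\{f,g\}/f$ of $g$ to $x_i$, reading this as zero where $f=0$. This costs no more than before. The rest of $g$ has mass at most $\iint|f-g|$. Divide it among the $x_i$ in proportion to their shortfalls, at a cost of at most $\operatorname{diam}(\mathcal R)$ per unit.

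Beyond basic integration theory, the proof of the main theorem uses only the existence of supporting hyperplanes in finite dimensions [9, Theorem 23.4]:

**Theorem 2** (Supergradients)**.** *Let $V$ be a real-valued concave function on a convex set $S\subset\mathbb R^m$, and let $\mathbf s^*$ be an interior point of $S$. Then there is a vector $\mathbf p$ such that $V(\mathbf s)\le V(\mathbf s^*)+\mathbf p^T(\mathbf s-\mathbf s^*)$ for all $\mathbf s\in S$.*

## 3 The worst-case density in a Wasserstein ball

Fix $t>0$, since no density is feasible for $t=0$. Let $v$ be the supremum in the problem

$$\underset{\text{densities }f}{\text{maximize}}\ \iint\sqrt f\qquad s.t.\qquad \mathcal D(f,\hat f)\le t.\tag{3}$$

It is finite because $\sqrt f\le1+f$. Every feasible density satisfies

$$\iint f\min_i\{d_i-\lambda_i\}\le t\qquad\forall\boldsymbol\lambda:\ \mathbf e^T\boldsymbol\lambda=0,\tag{4}$$

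because for any pieces as in (1), the left side is at most $\sum_i\iint(d_i-\lambda_i)f_i=\sum_i\iint d_if_i$.

The theorem of [4] is stated both for (3) and for the problem with (4) as its constraint. The two constraints are equivalent by Kantorovich duality, but we will treat both problems without using that fact.

### 3.1 Comparison with other proofs

The proof in [4] starts from the infinite family of constraints (4), so its multiplier is a measure on the set of vectors $\boldsymbol\lambda$. To reduce that measure to a point mass, it first shows that an optimal density exists, that this density is positive, and that its Kantorovich potential is unique. In all, it uses Kantorovich duality, a compactness argument over partitions, the Riesz representation theorem, and three applications of Lagrange duality.

The dual approach of [7, 8] constructs a candidate from a dual minimizer and verifies it through first-order conditions. In [8] this involves solving an inner problem for each $\boldsymbol\lambda$, minimizing the result over a compact set, and applying Danskin's theorem and Kantorovich duality. A further multiplier is then needed to pass from the penalty to the constraint in (3).

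Below, no dual problem is minimized and no optimal transport plan is constructed. A single inequality gives the form of the solution, its uniqueness, and its existence.

### 3.2 Structure of the solution

**Theorem 3.** *Let $\mathcal R$ and $x_1,\dots,x_n$ be as in Section 2, and let $t>0$. There exist $\nu_0^*,\nu_1^*\ge0$ and $\boldsymbol\lambda^*\in\mathbb R^n$ with $\mathbf e^T\boldsymbol\lambda^*=0$ such that the functions*

$$h=\nu_0^*\min_i\{d_i-\lambda_i^*\}+\nu_1^*,\qquad f^*=\frac1{4h^2}\tag{5}$$

*have the following properties:*

1. *We have $h>0$ a.e., and every density $f$ satisfying (4) obeys*

$$\iint h\left(\sqrt f-\sqrt{f^*}\right)^2\le v-\iint\sqrt f.\tag{6}$$

   *In particular, any optimal solution of (3) equals $f^*$.*

2. *If*

$$\iint d_i^{-2}=\infty\qquad\text{for every }i,\tag{7}$$

   *then $f^*$ is the unique optimal solution of (3), and it is continuous and positive on $\mathcal R$.*

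*Both statements also hold when the constraint in (3) is replaced by (4).*

*Proof.* **Prices.** For $\mathbf s=(s_0,s_1,\dots,s_n)\in(0,\infty)\times[0,\infty)^n$, define

$$V(\mathbf s)=\sup\left\{\iint\sqrt{f_1+\dots+f_n}\ :\ f_i\ge0,\quad\sum_i\iint d_if_i\le s_0,\quad\iint f_i=s_i\right\}.$$

The constraints can always be met by spreading mass $s_i$ close enough to $x_i$, so $0\le V<\infty$. They are linear and the square root is concave, so $V$ is concave. By (1), we have $V(t,\frac1n,\dots,\frac1n)\le v$. Theorem 2 at this point gives numbers $a,b_1,\dots,b_n$ with

$$V(\mathbf s)\le v+a(s_0-t)+\sum_ib_i\left(s_i-\tfrac1n\right)\qquad\text{for all }\mathbf s.\tag{8}$$

Since $V\ge0$, sending one coordinate of $\mathbf s$ at a time to infinity shows that $a,b_i\ge0$. Put

$$h=\min_i\{ad_i+b_i\},\qquad\bar b=\frac1n\sum_ib_i.$$

This $h$ has the form (5) with $\nu_0^*=a$ and $0\le\nu_1^*\le\bar b$. If $a>0$, take $\nu_1^*=\bar b$ and $\lambda_i^*=(\bar b-b_i)/a$. If $a=0$, take $\nu_1^*=\min_ib_i$ and $\boldsymbol\lambda^*=\mathbf 0$.

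**Completing the square.** For $\epsilon>0$, let $g=1/(4(h+\epsilon)^2)$. Split $g$ into pieces $g_i$ by assigning each point to the first index that attains the minimum in $h$. Set $s_0=\sum_i\iint d_ig_i>0$ and $s_i=\iint g_i$. Then $V(\mathbf s)\ge\iint\sqrt g$ and $as_0+\sum_ib_is_i=\iint hg$, so (8) gives

$$v-at-\bar b\ \ge\ \iint\left(\sqrt g-hg\right)\ \ge\ \iint\left(\sqrt g-(h+\epsilon)g\right)=\iint\frac1{4(h+\epsilon)}.$$

By monotone convergence as $\epsilon\downarrow0$,

$$\iint\frac1{4h}\le v-at-\bar b,\tag{9}$$

and in particular $h>0$ a.e. A density $f$ satisfying (4) has $\iint hf\le\nu_0^*t+\nu_1^*\le at+\bar b$. Therefore

$$\iint h\left(\sqrt f-\frac1{2h}\right)^2=\iint hf+\iint\frac1{4h}-\iint\sqrt f\ \le\ v-\iint\sqrt f.$$

This is (6), and statement 1 follows. The left side is non-negative, so relaxing the constraint in (3) to (4) leaves the supremum equal to $v$. Hence (6) applies to both problems alike.

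**Existence.** Assume (7), and let $f^k$ be densities feasible for (3) with $\iint\sqrt{f^k}\to v$. By (6), a subsequence converges to $f^*$ a.e., so $\iint f^*\le1$ by Fatou's lemma. If some $b_i$ were zero, we would have $h\le ad_i$ and thus $d_i^{-2}\le4a^2f^*$ a.e., contrary to (7). Hence $h\ge\min_ib_i>0$, and $f^*$ is continuous and positive.

Now (6) shows that $\sqrt{f^k}\to\sqrt{f^*}$ in $L^2(\mathcal R)$. By the Cauchy–Schwarz inequality, $\iint\sqrt{f^*}=v$ and $f^k\to f^*$ in $L^1(\mathcal R)$. Thus $f^*$ is a density, and $\mathcal D(f^*,\hat f)\le t$ by (2). □

*Remark 4.* Condition (7) is mild. Let $B_r$ be the part of $\mathcal R$ within distance $r$ of $x_i$. If $d_i^{-2}$ is integrable, then

$$\frac{\operatorname{Area}(B_r)}{r^2}\le\iint_{B_r}d_i^{-2}\,dA\to0\qquad\text{as }r\to0.$$

So (7) holds at interior points, and at all points of a polygon, a convex body, or a Lipschitz domain. By the Lebesgue density theorem, it also holds at almost every point of any compact set. Moreover, (7) implies the positive-area assumption of Section 2. When the data are sampled from a density, as in the model of [4], all of Theorem 3 therefore holds with probability one, whatever the shape of $\mathcal R$.

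Lemma 6 of [4] asserts existence without a condition such as (7). The next result, which is not needed for Theorem 3, shows that for arbitrarily placed data the condition cannot be omitted.

**Proposition 5.** *If (7) fails, then (3) has no optimal solution for all sufficiently small $t>0$.*

*Proof.* Suppose that $K=\iint d_1^{-2}<\infty$, and let $d=\min_id_i$. Taking $\boldsymbol\lambda=\mathbf 0$ in (4) gives $\iint fd\le t$ for feasible $f$. As in [8, Proposition 3], the Cauchy–Schwarz inequality yields $v^2\le t\iint d^{-1}$. This integral is finite in the plane, so $v\to0$ as $t\to0$.

Let $a,b_i$ be the prices from the preceding proof, which depend on $t$. By (9) we have $\bar b\le v$, hence $h\le a\operatorname{diam}(\mathcal R)+v$. Using (9) again,

$$\frac{\operatorname{Area}(\mathcal R)}{4(a\operatorname{diam}(\mathcal R)+v)}\le v.$$

Thus $a\to\infty$ as $t\to0$.

Fix $r>0$ so small that $d=d_1$ on $B=\{x\in\mathcal R:d_1(x)\le r\}$. On $B$ we have $h\ge ad_1$, so the mass of $f^*$ in $B$ is at most $K/(4a^2)$, which tends to zero. By Markov's inequality applied to the piece $f_1$ in (1), every feasible density has mass at least $1/n-t/r$ in $B$. Hence $f^*$ is infeasible for small $t$, and by Theorem 3 no other density can be optimal. □

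For example, (7) fails when $x_1$ is the tip $(0,0)$ of the cusp $\mathcal R=\{(u,w):0\le u\le1,\ |w|\le u^2\}$, where $\iint d_1^{-2}\le2$.

### 3.3 Variations and extensions

**Unequal weights:** Suppose that $x_i$ carries mass $q_i>0$, with $\sum_iq_i=1$. Replace $1/n$ by $q_i$ and $\bar b$ by $\sum_iq_ib_i$. The same proof gives Theorem 3 with the normalization $\mathbf q^T\boldsymbol\lambda=0$, a variant noted in [4].

**Other norms:** Theorem 3 and its proof are unchanged if $d_i$ and the diameter are measured in any norm. For the $\ell_1$ norm, two of the functions $d_i-\lambda_i$ can agree on a set of positive area. This causes no difficulty, since the proof works for any measurable way of breaking ties.

**Approximate solutions:** Assume (7). If a feasible density $f$ has objective value at least $v-\epsilon$, then (6) gives

$$\iint\left(\sqrt f-\sqrt{f^*}\right)^2\le\frac{\epsilon}{\min_{\mathcal R}h}.$$

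A small optimality gap, which is the stopping rule of the algorithm in [4], thus forces the density itself to be close to $f^*$ in Hellinger distance.

## 4 Conclusions

Once a density is split according to where its mass is sent, the Wasserstein-robust TSP has only $n+1$ constraints, and the inverse-square formula of Carlsson and Behroozi follows from their prices by completing a square. The resulting inequality also gives uniqueness and, under (7), existence and stability. Condition (7) is necessary and sufficient for a worst-case density to exist at every positive radius.
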